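# Exact Capacity of Neural Manifolds with Correlations of Extensive Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between object representations change how many objects a linear readout can separate, but their effect has been solved only for spheres with uniform correlations. Here we solve the correlated manifold model rigorously for arbitrary shapes. The covariance tensor may have any well-conditioned bulk spectrum with incoherent eigenvectors, plus an arbitrary part of sublinear rank. The capacity reduces to a single-manifold problem with two self-consistent matrices. For symmetric shapes, the solution yields an ordering law: capacity increases with the effective dimension of the centroid spectrum and decreases with that of the axis spectrum. This gives a general form of the duality between correlations and geometry. We also prove that no correlation between randomly labeled patterns can raise the capacity above Gardner's value.

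*Introduction:* The manifold capacity measures how well a neural population supports the linear classification of objects. It extends the theories of Cover [1] and Gardner [2] from points to sets of responses, and for independent manifolds it is determined by the geometry of one manifold at a time [3]. Real representations are correlated. Cohen et al. [4] approximated this effect by projecting out a few shared modes.

Wakhloo, Sussman and Chung [5] derived a replica formula for an arbitrary covariance tensor. It is a quadratic program that couples all the manifolds, and they solved it for spheres with uniform correlations. In that case, centroid correlations act like shorter centroids and axis correlations act like smaller radii. They proposed studying hierarchical correlations, and suggested that learning objectives which correlate the axes should help classification. Later work extended the framework to other readouts [6,7] and measured the effects of alignment numerically [8].

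Uniform correlations are a finite-rank perturbation, so they leave open what happens when the whole spectrum changes. In this Letter we solve that problem and determine which spectra are better than which. Complete proofs, none of which uses replicas, are in the Supplementary Material (SM).

*Problem statement:* Manifold $\mu\le P$ consists of the points $u_0^\mu+\sum_{i=1}^K s_iu_i^\mu\in\mathbb R^N$ with $s\in\mathcal S^\mu$. The shapes $\mathcal S^\mu\subset\mathbb R^K$ are nonempty compact sets drawn independently from any fixed law, possibly deterministic. The labels $y^\mu=\pm1$ are independent and uniform. We fix $K$ and a margin $\kappa\ge0$, and put $d=K+1$.

As in [5], the $N$ coordinates of $(u_i^\mu)$ are independent centered Gaussian vectors in $\mathbb R^{Pd}$. We write their covariance as $(C+C')/N$, where $C$ is the bulk and $C'$ contains shared modes. The manifolds are separable if some $w$ with $|w|^2=N$ satisfies $y^\mu w\cdot x\ge\kappa$ on every manifold, strictly if $\kappa=0$. The fields $z_{\mu i}=w\cdot u_i^\mu$ must then lie in

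$$\mathcal K^\mu=y^\mu\mathcal A^\mu,\qquad \mathcal A^\mu=\Big\{V\in\mathbb R^d: V_0+\min_{s\in\mathcal S^\mu}\sum_{i>0}V_is_i\ge\kappa\Big\}.\tag{1}$$

The formula of [5] is

$$\frac1{\alpha_{cor}}=\frac{\mathbb E N_*}{P},\qquad N_*=\min_{z_\mu\in\mathcal K^\mu}(z-T)^\top(C+C')^{-1}(z-T),\tag{2}$$

where $T\sim\mathcal N(0,C+C')$.

For a $Pd\times Pd$ matrix $M$, let $\langle M\rangle$ be the average of its $d\times d$ diagonal blocks. A $d\times d$ matrix acts on $\mathbb R^{Pd}$ block by block. Call a sequence of matrices *flat* if, as $P\to\infty$,

$$\frac1P\sum_{a,b=1}^{Pd}\big(M-\langle M\rangle\big)_{ab}^4\to0.\tag{3}$$

Put $J=C^{-1}$. We make three assumptions:

1. $L^{-1}\preceq C\preceq L$ for some fixed $L$.
2. $C$ is *incoherent*: $(J+\Omega)^{-1}$ is flat for each $d\times d$ matrix $\Omega\succeq0$.
3. $C'\succeq0$ has rank $o(P)$. Its eigenvalues and eigenvectors are unrestricted.

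Incoherence places no restriction on the limiting spectrum or on correlations between centroids and axes. Every tensor satisfying the first assumption becomes incoherent after a random rotation of the manifold index. Deterministic examples include $I+tM/\sqrt{P-1}$, with $M$ a symmetric conference matrix and $|t|<1$, and direct sums of such blocks whose sizes grow arbitrarily slowly.

*Exact theory for correlated manifolds:* Consider one manifold in an effective medium described by positive definite $d\times d$ matrices $\Lambda$ and $S$. With $h\sim\mathcal N(0,S)$, define

$$\begin{gathered}p(h,\mathcal K)=\arg\min_{z\in\mathcal K}\big(\tfrac12z^\top\Lambda z-h\cdot z\big),\qquad \chi=\mathbb E\nabla_hp,\qquad Q=\mathbb E\,pp^\top,\\ \Omega=\chi^{-1}-\Lambda,\qquad B=\chi^{-1}Q\chi^{-1}-S.\end{gathered}\tag{4}$$

The covariance tensor fixes the medium through the self-consistent equations

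$$\langle G\rangle=\chi,\qquad\langle G(J+B)G\rangle=Q,\qquad G=(J+\Omega)^{-1}.\tag{5}$$

We prove (SM, Claim 1) that these equations have a solution and that every solution gives

$$\frac1{\alpha_{cor}}=\operatorname{Tr}\big(I-\Lambda\chi+\Lambda Q-S\chi\big)+o(1).\tag{6}$$

This value is also a sharp threshold for separability.

If $C=I\otimes C_0$, then $\Lambda=S=C_0^{-1}$, and (6) is the capacity $\alpha_M$ of independent manifolds [3]. The matrix $C'$ does not appear in (5). The duality of [5] therefore holds for every shape and for any $o(P)$ shared modes, including hierarchies of clusters whose sizes diverge. The proof also applies when each block is a group of a fixed number of manifolds, which allows strong correlations within groups.

*Comparison with other capacity theories:* For points with rotationally invariant correlations, Shinzato and Kabashima [9] gave a replica analysis. Gerbelot et al. [10] proved related formulas for convex estimation with scalar penalties. Dudeja et al. [11] extended such results for regression to randomly signed deterministic matrices, assuming entrywise errors of order $P^{-1/2+\epsilon}$; see also [12]. Here the constraints are hard, they couple $K+1$ fields, and (3) requires no rate of decay.

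Equations (5) are a matrix version of the moment matching used in adaptive TAP theory and vector approximate message passing [13,14]. Our proof reveals the disorder gradually and constructs a nearly optimal solution as a martingale. It is related in spirit to incremental message passing [15] and to martingale proofs of resolvent estimates [16]. Courtade [17] recently used martingales to bound Gaussian distances to intersections of centered convex sets. The sets (1) are not centered.

*The case of symmetric shapes:* Suppose $\mathcal S^\mu=-\mathcal S^\mu$ and $C=C_c\oplus(C_a\otimes I_K)$. Let the centroid matrix $C_c$ and the axis matrix $C_a$ each be incoherent, with limiting spectral distributions $\rho_c$ and $\rho_a$. The capacity then converges to a function $\alpha(\rho_c,\rho_a)$. Define the effective dimension per manifold at resolution $\omega>0$ by

$$D_\rho(\omega)=\int\frac{\omega a}{1+\omega a}\,d\rho(a).\tag{7}$$

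For every such shape distribution and every margin (SM, Claim 2),

$$D_{\rho_c}\le D_{\rho_c'}\ \text{ and }\ D_{\rho_a}\ge D_{\rho_a'}\ \text{ for all }\omega\quad\Longrightarrow\quad\alpha(\rho_c,\rho_a)\le\alpha(\rho_c',\rho_a').\tag{8}$$

Thus, at fixed norms, centroid correlations never raise the capacity, whatever the axis spectrum. Axis correlations never lower it, whatever the centroid spectrum.

Let $\underline a$ and $\bar a$ be the harmonic and arithmetic means of a spectrum. Let $\alpha_M(r_0^2,r^2)$ be the capacity of independent manifolds with centroids scaled by $r_0$ and axes by $r$. Then

$$\alpha_M(\underline a_c,\bar a_a)\le\alpha(\rho_c,\rho_a)\le\alpha_M(\bar a_c,\underline a_a).\tag{9}$$

Correlations therefore have the same effect on capacity as a rescaling with $r_0^2\in[\underline a_c,\bar a_c]$ and $r^2\in[\underline a_a,\bar a_a]$. In the model of [5], both intervals collapse to points.

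At extensive rank, the rescaling can depend on the task. For points with $\kappa>0$ and equally frequent eigenvalues $1\pm\epsilon$,

$$r_0^2=1-\epsilon^2\Phi(\kappa)+o(\epsilon^2),\tag{10}$$

where $\Phi$ is the normal distribution function. No rescaling determined by the covariance alone can reproduce the capacity in general.

*Arbitrary centroid correlations:* One part of (8) needs neither incoherence nor a large-$P$ limit. Suppose the axes are independent, and each manifold contains its centroid and has radius at most the centroid norm. Then $\alpha_{cor}\le\alpha_M$ for every $P$ and every positive definite centroid correlation matrix (SM, Claim 3). For points, this makes Gardner's capacity a universal upper bound at all margins $\kappa\ge0$, with equality at $\kappa=0$ by Cover's theorem.

*Discussion:* Equations (5) and (6) solve the model of [5] for general shapes and spectra, and (8) confirms the proposed benefit of correlated axes. Common learning objectives are positive averages of (7). For example, the nuclear norm used in [18] corresponds to $\int\sqrt a\,d\rho=\pi^{-1}\int_0^\infty D_\rho(\omega)\omega^{-3/2}d\omega$. By (8), improving the effective dimensions at every resolution cannot reduce capacity.

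The exact solution does not cover growing $K$, bulk spectra that approach zero or infinity, or correlations along a lattice. We also do not know whether the radius condition in Claim 3 is needed.

## References

[1] T. Cover, IEEE Trans. Electron. Comput. 14, 326 (1965).
[2] E. Gardner, J. Phys. A 21, 257 (1988).
[3] S. Chung, D. Lee, H. Sompolinsky, Phys. Rev. X 8, 031003 (2018).
[4] U. Cohen, S. Chung, D. Lee, H. Sompolinsky, Nat. Commun. 11, 746 (2020).
[5] A. Wakhloo, T. Sussman, S. Chung, arXiv:2211.14961.
[6] F. Mignacco, C.-N. Chou, S. Chung, arXiv:2405.06851.
[7] W. Slatton, C.-N. Chou, S. Chung, arXiv:2603.10956.
[8] C.-N. Chou, H. Le, Y. Wang, S. Chung, arXiv:2503.18114.
[9] T. Shinzato, Y. Kabashima, arXiv:0712.4050.
[10] C. Gerbelot, A. Abbara, F. Krzakala, IEEE Trans. Inf. Theory 69, 1824 (2023).
[11] R. Dudeja, S. Sen, Y. Lu, arXiv:2208.02753.
[12] N. Gorini, C. Jones, D. Kunisky, L. Pesenti, arXiv:2604.11729.
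[13] M. Opper, O. Winther, Phys. Rev. E 64, 056131 (2001).
[14] S. Rangan, P. Schniter, A. Fletcher, IEEE Trans. Inf. Theory 65, 6664 (2019).
[15] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, FOCS (2019).
[16] P. von Soosten, S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. 24 (2019).
[17] T. Courtade, arXiv:2612.29273.
[18] T. Yerxa, Y. Kuang, E. Simoncelli, S. Chung, arXiv:2303.03307.
[19] C. Thrampoulidis, S. Oymak, B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).
[20] M. Stojnic, arXiv:1306.3979.
[21] A. van der Vaart, J. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996), Secs. 2.2, 2.3, 2.6.

# Supplementary Material

Constants $c$ are independent of $P$. We write $M_{\mu\nu}$ for a block, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. A random variable is $o(P)$ if its mean absolute value is.

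## 1. Capacity for General Manifolds with Incoherent Correlations

**Claim 1.** *Under assumptions 1–3, Eq. (5) has a solution. Choose any solution for each $P$, and let $v$ be the trace in (6). Then $N_*=Pv+o(P)$. For fixed $\delta>0$, the probability of separability tends to one if $N\ge(v+\delta)P$ and to zero if $N\le(v-\delta)P$.*

*If $C'=0$, the minimizer $z^*$ in (2) also satisfies*

$$z^{*\top}Fz^*=\operatorname{Tr}FG(J+B)G+o(P),\qquad z^{*\top}FT=\operatorname{Tr}FG+o(P)\tag{S1}$$

*for every deterministic symmetric $F$ of bounded norm.*

*Derivation:* We use Lemmas 1–3, proved below. Lemma 1 gives existence and uniform bounds on the solutions. Take $C'=0$ until Step 6.

*Step 1: linear response.* The map $p$ is a Lipschitz gradient in $h$, with $0\preceq\nabla_hp\preceq\Lambda^{-1}$ and $|p|\le c(1+|h|)$. Label symmetry gives $\mathbb Ep=0$, and integration by parts gives $\mathbb E\,ph^\top=\chi S$. Hence $\Omega\succeq0$ and

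$$\Delta:=\chi B\chi=\operatorname{Cov}(p-\chi h)\succeq0.$$

Put $H=J-\Lambda$. For block diagonal $X$ with $0\preceq X\preceq\Lambda^{-1}$, define

$$R=(I+HX)^{-1},\qquad Y=RH,\qquad\Gamma=XR.$$

These matrices have bounded norm. Indeed, if $(I+HX)u=e$, then $z=Xu$ and $l=u-\Lambda z$ satisfy $z\cdot l\ge0$ and $Jz+l=e$. Thus $|z|\le L|e|$, and $u=e-Hz$ is bounded by $c|e|$. The matrices $Y$ and $\Gamma$ are symmetric, and $R=I-YX$.

At $X=\chi$ they equal $R_0=\chi^{-1}G$, $Y_0=\chi^{-1}-\chi^{-1}G\chi^{-1}$ and $G$. Equations (5) become

$$\langle Y_0\rangle=0,\qquad S=S^0+\langle Y_0\Delta Y_0\rangle,\qquad S^0:=\langle R_0JR_0^\top\rangle.\tag{S2}$$

Since $\langle R_0\rangle=I$, we have $S^0\succeq L^{-1}$.

*Step 2: a reference process.* Represent a label and shape as a measurable function $\mathcal K(W(1))$ of a scalar Brownian motion at time one. Given an increasing matrix path $\sigma_t$ from $0$ to $S$, let $x(t)=(h(t),W(t))$ be the centered Gaussian process with independent increments and covariance $\sigma_t\oplus t$. Denote its expectation by $\mathbb E^0$, and put

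$$p_t(x)=\mathbb E^0\big[p(h(1),\mathcal K(W(1)))\mid x(t)=x\big],\qquad X=\nabla_hp_t,\qquad q=\partial_Wp_t.$$

Then $0\preceq X\preceq\Lambda^{-1}$ and $\mathbb E^0X=\chi$. Lemma 1 supplies a path with

$$\dot\sigma_t=S^0+\langle Y_0\dot\Delta_tY_0\rangle,\qquad\dot\Delta_t:=\mathbb E^0\big[(X-\chi)\dot\sigma_t(X-\chi)+qq^\top\big].\tag{S3}$$

Write $\Delta_t=\int_0^t\dot\Delta_s\,ds$.

Fix $\tau<1$. On $[0,\tau]$, Gaussian smoothing bounds all spatial derivatives of $X$, while $q$ and its derivatives grow at most linearly in $h$. Let $\tilde q=\zeta(h)q$, where $\zeta\in[0,1]$ is smooth, compactly supported and equal to one for $|h|\le m$. Put

$$\gamma_t=\big(\mathbb E^0[qq^\top-\tilde q\tilde q^\top]\big)^{1/2},\qquad U=\tilde q\tilde q^\top+\gamma_t^2.$$

Thus $U$ is bounded and $\mathbb E^0U=\mathbb E^0qq^\top$. We take limits in the order $P\to\infty$, $m\to\infty$, $\tau\to1$. Constants in $o(P)$ estimates may depend on $m$ and $\tau$.

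*Step 3: the coupled process.* Let $T(t)$ be a Brownian motion with covariance $tC$. Let $W_\mu$ and $W'_\mu$ be independent standard Brownian motions in $\mathbb R$ and $\mathbb R^d$. Set $T=T(1)$ and $\mathcal K^\mu=\mathcal K(W_\mu(1))$. Starting from zero, solve on $[0,\tau]$

$$d\eta_\mu=\tilde q\,dW_\mu+\gamma_t\,dW_\mu',\qquad dh=RJ\,dT-Y\,d\eta,\qquad dz=X\,dh+d\eta.$$

The $\mu$th blocks of $X$, $\tilde q$ and $U$ are evaluated at $(t,x_\mu)$, where $x_\mu=(h_\mu,W_\mu)$. The coefficients are bounded and Lipschitz, so a solution exists. By construction,

$$h(t)+Hz(t)=JT(t).\tag{S4}$$

The covariance rates are

$$a^{hh}=RJR^\top+YUY,\quad a^{hW}=-Y\tilde q,\quad a^{zz}=\Gamma J\Gamma+R^\top UR,\quad a^{zT}=\Gamma.\tag{S5}$$

Write the covariance rate of $(x_\mu)$ as $a=a^0+\mathcal E$, where $a^0$ is block diagonal with blocks $\dot\sigma_t\oplus1$. Lemma 2 shows that, uniformly for $0<t\le\tau$,

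$$\sum_\mu|\mathcal E_{\mu\mu}|^2,\qquad\operatorname{Tr}F(\Gamma-G),\qquad\operatorname{Tr}F\big[a^{zz}-G(J+\chi^{-1}\dot\Delta_t\chi^{-1})G\big]\tag{S6}$$

are all $o(P)$.

The blocks $a_{\mu\mu}$ are uniformly positive definite, because $T$ is independent of $W$ and $R^{-1}$ is bounded. By Lévy's characterization, $x_\mu^0=\int(a^0_{\mu\mu})^{1/2}a_{\mu\mu}^{-1/2}dx_\mu$ has the reference law. By (S6), $\sum_\mu|x_\mu-x_\mu^0|^2=o(P)$. Each moment of $x_\mu$ is bounded. Therefore $P^{-1}\sum_\mu\mathbb E\varphi(x_\mu(t))=\mathbb E^0\varphi+o(1)$ whenever $\nabla\varphi$ has uniform polynomial growth.

*Step 4: near optimality.* Obtain $h_\mu(1)$ by adding to $h_\mu(\tau)$ an independent $\mathcal N(0,S-\sigma_\tau)$ vector. Define

$$\hat z_\mu=p(h_\mu(1),\mathcal K^\mu),\qquad\hat l=h(1)-\Lambda\hat z.$$

Call a vector *small* if its mean square divided by $P$ vanishes in our iterated limit.

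The mean square per manifold of $\hat z_\mu-p_\tau(x_\mu(\tau))$ is $\operatorname{Tr}[\chi(S-\sigma_\tau)\chi+\Delta-\Delta_\tau]+o(1)$. This difference is small by Lemma 1. Since $p_t$ solves the backward equation of the reference process and $p_0(0)=0$, Itô's formula gives

$$p_\tau(x_\mu(\tau))-z_\mu(\tau)=\int_0^\tau\Big[(q-\tilde q)\,dW_\mu-\gamma_t\,dW'_\mu+\tfrac12\nabla^2p_t:\mathcal E_{\mu\mu}\,dt\Big].$$

The stochastic integrals have mean square per manifold at most

$$2\int_0^\tau\mathbb E^0\big[|q|^2\mathbf 1_{|h|>m}\big]dt+o(1).$$

The last term has mean square per manifold $o(1)$, by (S6), boundedness of $\mathcal E$ and Cauchy–Schwarz. Hence $\hat z-z(\tau)$ is small.

The vector $\hat l_\mu$ is an outward normal to $\mathcal K^\mu$ at $\hat z_\mu$. So $\hat z$ is the exact minimizer in (2) when $T$ is replaced by $\hat z+C\hat l=C(h(1)+H\hat z)$. By (S4), this target differs from $T$ by a small vector. Projection is nonexpansive in the $J$-norm. Thus $z^*-z(\tau)$ and $\hat l-J(T-z^*)$ are small.

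*Step 5: the capacity.* By Itô's formula, $z(\tau)^\top Fz(\tau)$ and $z(\tau)^\top FT(\tau)$ equal $\int_0^\tau\operatorname{Tr}Fa^{zz}dt$ and $\int_0^\tau\operatorname{Tr}F\Gamma\,dt$, up to martingales of variance $O(P)$. Equation (S6) and Step 4 now give (S1).

Take $F=J$. Since $JG=I-\Omega G$,

$$\operatorname{Tr}\langle JG\rangle=\operatorname{Tr}\Lambda\chi,\qquad\operatorname{Tr}\langle JG(J+B)G\rangle=\operatorname{Tr}(\Lambda\chi+B\chi-\Omega Q).$$

Also $\operatorname{Tr}(B\chi-\Omega Q)=\operatorname{Tr}(\Lambda Q-S\chi)$ and $T^\top JT=Pd+o(P)$. Expanding (2) gives $N_*=Pv+o(P)$.

*Step 6: shared modes.* Write the full Gaussian field as $T+T'$, with $T'\sim\mathcal N(0,C')$ independent. Using $z^*$ as a trial point shows that $N_*$ exceeds its previous value by at most a chi-square variable with $\operatorname{rank}C'$ degrees of freedom.

For the lower bound, linear programming duality gives

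$$\min\Big\{\sum_\mu(1-\theta_\mu):\theta\in[0,1]^P,\ (\theta_\mu\hat l_\mu)_\mu\perp\operatorname{ran}C'\Big\}=\sup_{u\in\operatorname{ran}C'}\sum_\mu\min(1,\hat l_\mu\cdot u_\mu).$$

This is $o(P)$ by Lemma 3. Let $l'=(\theta_\mu\hat l_\mu)_\mu$ for an optimal $\theta$. Bounded fourth moments give $|l'-\hat l|^2=o(P)$. Each $l'_\mu$ is still normal to $\mathcal K^\mu$ at $\hat z_\mu$, and $C'l'=0$. Weak duality therefore gives

$$N_*\ge2\,l'\cdot(T-\hat z)-l'^\top Cl'.$$

By Steps 4 and 5, the right side divided by $P$ approaches $v$ in mean.

*Step 7: the threshold.* This step follows the standard route of [20]. The convex Gaussian min-max theorem [19] concerns

$$\phi_1=\min_w\max_u\,[u^\top\mathbf Gw+\psi(w,u)],\qquad\phi_2=\min_w\max_u\,[|w|\,g\cdot u+|u|\,g'\cdot w+\psi(w,u)].$$

Here the domains are compact and convex, $\psi$ is continuous and convex-concave, and $\mathbf G,g,g'$ are independent standard Gaussians. It states that $\Pr(\phi_1<t)\le2\Pr(\phi_2\le t)$ and $\Pr(\phi_1>t)\le2\Pr(\phi_2\ge t)$.

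Let $\kappa>0$. The set $\mathcal K'=(C+C')^{-1/2}\prod_\mu\mathcal K^\mu$ is a translate $k_0+\mathcal C$ of a convex cone. It excludes zero and is mapped into itself by dilations with factor at least one. Take $|w|\le1$, $u$ in the unit ball of the polar of $\mathcal C$, and $\psi=-u\cdot k_0$. Then

$$\phi_1=\min_{|w|\le1}\operatorname{dist}(\mathbf Gw,\mathcal K'),\qquad\phi_2=\min_{0\le r\le1}\big(\operatorname{dist}(rg,\mathcal K')-r|g'|\big)_+.$$

Thus $\phi_1=0$ exactly when the manifolds are separable. Also $\phi_2=0$ exactly when $\operatorname{dist}(g,\mathcal K')^2\le|g'|^2$. The left side has the law of $N_*$, and the right side is chi-square with $N$ degrees of freedom. Letting $t\downarrow0$ proves the threshold. The case $\kappa=0$ follows by letting $\kappa\downarrow0$ in the probability bounds at fixed $P$. ∎

**Lemma 1.** *(a) Equations (5) have a solution. Every solution has $L^{-1}\preceq\Lambda\preceq L$, and $S$, $\chi$ and their inverses are bounded independently of $P$.*

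*(b) There is a continuous path from $\sigma_0=0$ to $\sigma_1=S$, continuously differentiable on $(0,1)$, that satisfies (S3) and $S-\sigma_t\succeq(1-t)/L$. On $(0,\tau]$ it has $L^{-1}\preceq\dot\sigma_t\preceq c_\tau$. As $\tau\to1$, $\sigma_\tau\to S$ and $\Delta_\tau\to\Delta$ uniformly in $P$.*

*Derivation:* (a) Consider pairs with $L^{-1}\preceq\Lambda\preceq L$, $S\succeq L^{-1}$ and $\operatorname{Tr}S\le s_*$. The matrices $\chi=\mathbb E[ph^\top]S^{-1}$ and $Q$ depend continuously on the pair. Moreover $\chi\succ0$, because $\mathcal K$ has nonempty interior. Define

$$\chi'=\langle G\rangle,\quad Q'=\langle G(J+B)G\rangle,\quad\Lambda'=\chi'^{-1}-\Omega,\quad S'=\chi'^{-1}Q'\chi'^{-1}-B.$$

The bounds on $J$ give $L^{-1}\preceq\Lambda'\preceq L$. Let $b_\mu$ be independent $\mathcal N(0,B)$ vectors and $z=G(JT+b)$. Then $S'=\langle\operatorname{Cov}(\chi'^{-1}z-b)\rangle$, and the contribution of $T$ alone gives $S'\succeq L^{-1}$.

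If necessary, move $S'$ linearly toward $L^{-1}I$ until its trace is $s_*$. Brouwer's theorem gives a fixed point of the resulting map. There $\chi'=\chi$, $S\preceq S'$ and $Q\preceq Q'$. Since $\chi^{-1}z-b=JT-Hz$, we have $\operatorname{Tr}S'\le c(1+\operatorname{Tr}Q')$. As in Step 5,

$$\begin{aligned}L^{-1}\operatorname{Tr}Q'&\le\operatorname{Tr}(\Lambda\chi+B\chi-\Omega Q')\le d-\mathbb E\,p\cdot(h-\Lambda p)\\&\le d+\kappa\,\mathbb E|h-\Lambda p|\le c\big(1+\sqrt{\operatorname{Tr}Q'}\big).\end{aligned}$$

The third inequality holds because $h-\Lambda p$ is normal to $\mathcal K$ at $p$, and $\mathcal K$ contains a point of norm $\kappa$.

So $\operatorname{Tr}S'$ is bounded independently of $s_*$ and $P$. For large $s_*$ the truncation is inactive, and the fixed point solves (5). The same estimates apply to every solution. Compactness then bounds $\chi^{-1}$.

(b) For $0\preceq\sigma\preceq S$, split $h$ into independent Gaussians with covariances $\sigma$ and $S-\sigma$. Let $\Delta(\sigma,t)$ be the covariance of the conditional mean of $p-\chi h$, given the first part and $W(t)$. Then $0\preceq\Delta(\sigma,t)\preceq\Delta$. With $X$ and $q$ the derivatives of the corresponding conditional mean of $p$, the heat equation gives, in the interior,

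$$d\Delta(\sigma,t)=\mathbb E[(X-\chi)\,d\sigma\,(X-\chi)]+\mathbb E[qq^\top]\,dt.$$

Define $\mathcal F_t(\sigma)=tS^0+\langle Y_0\Delta(\sigma,t)Y_0\rangle$. By (S2), $tS^0\preceq\mathcal F_t(\sigma)\preceq S-(1-t)S^0$.

We show that $\mathcal F_t$ is a contraction. Since $X\Lambda X\preceq X$,

$$\mathbb E(X-\chi)\Lambda(X-\chi)\preceq\chi-\chi\Lambda\chi.$$

Expanding $S^0$ with $J=\Lambda+H$, $R_0^\top=I-\chi Y_0$, $HR_0^\top=Y_0$ and $\langle Y_0\rangle=0$ gives

$$\langle Y_0(\chi-\chi\Lambda\chi)Y_0\rangle=\Lambda-S^0\preceq(1-L^{-2})\Lambda.$$

The derivative of $\mathcal F_t$ preserves positivity. Hence $\mathcal F_t$ contracts the norm $\|\Lambda^{-1/2}\sigma\Lambda^{-1/2}\|$ by the factor $1-L^{-2}$.

Its fixed point $\sigma_t$ is continuous in $t$, with $\sigma_0=0$ and $\sigma_1=S$. The implicit function theorem gives (S3), with $\Delta_t=\Delta(\sigma_t,t)$. The Neumann series for (S3) gives the bounds on $\dot\sigma_t$.

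Finally, $\operatorname{Tr}[\Delta-\Delta(S,\tau)]\downarrow0$ by martingale convergence. Dini's theorem makes this uniform over the compact set of pairs $(\Lambda,S)$. The contraction and Lipschitz bounds then give both uniform limits. ∎

**Lemma 2.** *The three quantities in (S6) are $o(P)$, uniformly for $0<t\le\tau$.*

*Derivation:* Adjoin a symbol $\varepsilon$ with $\varepsilon^2=0$, so that $M+\varepsilon M'$ stands for $\left(\begin{smallmatrix}M&M'\\0&M\end{smallmatrix}\right)$. Fix $t$. For $s\le t$, put $\hat H=H+\varepsilon(J-\dot\sigma_t)$ and define a block diagonal matrix $\hat X(s)$ by

$$\hat X_\mu(s)=\mathbb E^0\big[\{X-\varepsilon(X\dot\sigma_tX+U)\}(t,x(t))\ \big|\ x(s)=x_\mu(s)\big].$$

This is a bounded function of $x_\mu(s)$ with bounded spatial derivatives. Set

$$\hat Y^t(s)=(I+\hat H\hat X)^{-1}\hat H,\qquad\hat\Gamma^t(s)=\hat X(I+\hat H\hat X)^{-1}.$$

Both have bounded norm by Step 1, and both have symmetric coefficients of $1$ and $\varepsilon$. At $s=t$, expansion in $\varepsilon$ gives

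$$\hat Y=Y+\varepsilon\big(a^{hh}-\dot\sigma_t+YX\dot\sigma_t+\dot\sigma_tXY\big),\qquad\hat\Gamma=\Gamma-\varepsilon a^{zz}.\tag{S7}$$

Together with (S5), this implies

$$|\mathcal E_{\mu\nu}(t)|\le c\,|\hat Y^t_{\mu\nu}(t)|.\tag{S8}$$

We control $\hat Y$ using

$$\Psi(M)=\sum_\mu|M_{\mu\mu}|^2+\sum_{\mu,\nu}|M_{\mu\nu}|^4.$$

At $s=0$, formulas (S5) and (S7) apply with $X=\chi$ and $U=\dot\Delta_t$. Equations (S2) and (S3) therefore give $\langle\hat Y^t(0)\rangle=0$.

Since $GJG=G-G\Omega G$, the matrix $\hat Y^t(0)$ is a sum of terms $I$, $G$ and $GMG$, multiplied on either side by bounded $d\times d$ matrices. Here $M$ is $\Omega$ or $\chi^{-1}\dot\Delta_t\chi^{-1}$. By equicontinuity, flatness of $(J+\Omega)^{-1}$ is uniform over bounded $\Omega\succeq0$. Difference quotients in $\Omega$ then show that $GMG$ is flat. Thus $\Psi(\hat Y^t(0))=o(P)$ uniformly in $t$, using Cauchy–Schwarz for the diagonal terms.

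Now let $s$ vary. The backward equation gives $d\hat X_\mu=dZ_\mu+e_\mu\,ds$, where $dZ_\mu=\nabla\hat X_\mu\cdot dx_\mu$ and $|e_\mu|\le c|\mathcal E_{\mu\mu}|$. Itô's formula gives

$$d\hat Y=-\hat Y(dZ+A\,ds)\hat Y,\qquad d\hat\Gamma=(I+\hat X\hat H)^{-1}(dZ+A\,ds)(I+\hat H\hat X)^{-1},$$

where $A\,ds=e\,ds-dZ\,\hat Y\,dZ$. Since $a^0$ is block diagonal,

$$|A_{\mu\nu}|\le c\,\delta_{\mu\nu}\big(|\mathcal E_{\mu\mu}|+|\hat Y_{\mu\mu}|\big)+c\,|\mathcal E_{\mu\nu}||\hat Y_{\mu\nu}|.$$

By (S8),

$$|A|^2\le c\big[\Psi(\hat Y^t(s))+\Psi(\hat Y^s(s))\big].\tag{S9}$$

On matrices of bounded norm, $|\nabla\Psi|^2\le c\Psi$. So the right side of (S9) also bounds the contribution of $A$ to the drift of $\Psi(\hat Y)$.

For the second-order term, put $b_{\mu\nu}=|\hat Y_{\mu\nu}|^2$. This symmetric nonnegative matrix has bounded row sums, and hence bounded norm. Since $\|a\|\le c$, the quadratic variation rate of $\hat Y_{\mu\nu}$ is at most $c(b^2)_{\mu\nu}$. The second-order term is therefore at most

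$$c\,(\operatorname{Tr}b^2+\operatorname{Tr}b^3)\le c\operatorname{Tr}b^2\le c\,\Psi(\hat Y).$$

Consequently $\psi(t,s)=\mathbb E\Psi(\hat Y^t(s))$ satisfies

$$\psi(t,s)\le o(P)+c\int_0^s[\psi(t,u)+\psi(u,u)]\,du.$$

Apply Gronwall's inequality first in $s$ at fixed $t$, and then along $s=t$. This gives $\psi=o(P)$ uniformly. By (S8), the first quantity in (S6) is $o(P)$.

Finally, consider either coefficient of $\operatorname{Tr}F\hat\Gamma^t(s)$. Its drift is at most $c\sqrt P\,|A|$, which is $o(P)$ by (S9). Its gradient in each $x_\mu$ is bounded, so its martingale part has variance $O(P)$. Comparing $s=0$ with $s=t$ in (S7) proves the other two estimates. ∎

**Lemma 3.** *Let $f(x)=\max(-1,\min(1,x))$. For every deterministic subspace $E\subset\mathbb R^{Pd}$ of dimension $k=o(P)$, we have $\sup_{u\in E}\sum_\mu f(\hat l_\mu\cdot u_\mu)=o(P)$.*

*Derivation:* Assume $k\ge1$. The functions $(\mu,l)\mapsto f(l\cdot u_\mu)$ are a monotone transform of a vector space of dimension at most $k$. They therefore form a VC-subgraph class of index $O(k)$. We use two standard consequences [21]:

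- For any probability measure, the class has an $L^2$ $\delta$-net of size at most $(c/\delta)^{ck}$.
- For $P$ independent arguments, the expected supremum of the absolute centered sum is at most $c\sqrt{kP}$.

Conditionally on the process up to time $\tau$, the $\hat l_\mu$ are independent. By the second fact, we may replace each summand by $\varphi_{u_\mu}(\tau,x_\mu(\tau))$, where

$$\varphi_w(t,x)=\mathbb E^0[f(l\cdot w)\mid x(t)=x],\qquad l=h(1)-\Lambda p.$$

Label symmetry gives $\varphi_w(0,0)=0$. On $[0,\tau]$, the spatial derivatives of $\varphi_w$ are bounded uniformly in $w$. By Itô's formula, the sum is a martingale with quadratic variation at most $cP$, plus an error of at most $c\sum_\mu\int_0^\tau|\mathcal E_{\mu\mu}|\,dt$. This error bound is $o(P)$ and does not depend on $u$.

Take a $\delta$-net for uniform $\mu$ and the reference law of $l$. The expected maximum of the martingales over the net is at most $c\sqrt{kP\log(c/\delta)}=o(P)$.

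For $|x|\le r$, the reference law of $x(1)$ given $x(\tau)=x$ has density at most $c_r$ relative to its unconditional law. Passing to the net therefore costs at most $c_r\delta P+2\,\#\{\mu:|x_\mu(\tau)|>r\}$. The last term has mean at most $cP/r^2$. Let $P\to\infty$, then $\delta\to0$, then $r\to\infty$. ∎

## 2. The Ordering of Correlation Spectra

**Claim 2.** *Suppose the shapes are symmetric and $C=C_c\oplus(C_a\otimes I_K)$. Let $C_c$ and $C_a$ each be incoherent in the scalar sense, with spectra in $[L^{-1},L]$ converging to $\rho_c$ and $\rho_a$. Then $\alpha_{cor}$ converges to a continuous function $\alpha(\rho_c,\rho_a)$ that does not depend on $C'$, and (8)–(10) hold.*

*Derivation:* The problem is invariant under the reflection that negates all axis fields. Restricting Lemma 1 to invariant matrices gives an invariant solution and path. Lemma 2 then uses incoherence only for invariant $\Omega$.

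Such an $\Omega$ is $\operatorname{diag}(\omega_0,\dots,\omega_K)$ in a suitable basis of the axes. In that basis, $G$ is the direct sum of $g_{\omega_0}(C_c)$ and the matrices $g_{\omega_i}(C_a)$, where $g_\omega(a)=a/(1+\omega a)$. This is flat, so Claim 1 applies and we may take $C'=0$. With $\Theta=B-\Omega$, Eq. (S1) gives

$$\mathbb E\,z^{*\top}F(z^*-T)=\operatorname{Tr}FG\Theta G+o(P).\tag{S10}$$

*Step 1: the centroid sign.* Feasibility gives $y^\mu z^*_{\mu0}\ge0$. Increasing $y^\mu z_{\mu0}$ preserves feasibility, so optimality gives $y^\mu[J(z^*-T)]_{\mu0}\ge0$. The left side of (S10) is thus nonnegative for $F=C_c^{-1}\oplus0$. Since $G\succeq c>0$, we obtain $\Theta_{00}\ge-o(1)$.

*Step 2: the axis sign.* Condition on the labels and shapes. The Jacobian $M$ of $z^*$ with respect to $JT$ is symmetric, with $0\preceq M\preceq C$. If $u$ is supported on the axes, then $\mathbb E\,u\cdot z^*=0$ by reflection. The Gaussian Poincaré inequality and integration by parts give

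$$\mathbb E(u\cdot z^*)^2\le\mathbb E\,u^\top MJMu\le\mathbb E\,u^\top Mu=\mathbb E(u\cdot z^*)(u\cdot T).$$

Taking $F$ to be the projection onto the $i$th axis fields in (S10) gives $\Theta_{ii}\le o(1)$ for $i>0$.

*Step 3: varying the spectra.* Keep the eigenvectors fixed and let the eigenvalues $a_j^c,a_j^a$ move at bounded speed. Write $N_*=\min_z|J^{1/2}z-\xi|^2$ with $\xi$ standard Gaussian. The envelope theorem gives $\dot N_*=z^{*\top}\dot J(z^*-T)$. By (S10),

$$\frac{d}{ds}\mathbb EN_*=-\Theta_{00}\sum_jg'_{\omega_0}(a^c_j)\dot a^c_j-\sum_{i>0}\Theta_{ii}\sum_jg'_{\omega_i}(a^a_j)\dot a^a_j+o(P),\tag{S11}$$

provided the matrices are incoherent at $s$. The derivative is $O(P)$ uniformly, so we may integrate limiting bounds on it by Fatou's lemma.

We can choose eigenvectors that ensure incoherence along all the paths we need. For Haar-distributed $O$ and a fixed diagonal $M$ of bounded norm, the expression (3) for $OMO^\top$ has mean $O(1/P)$. A diagonal argument gives deterministic $O_P$ for which $O_P\operatorname{diag}(f(j/P))O_P^\top$ is flat for all polynomials $f$. This extends to bounded monotone $f$ by approximation, because $\sum M_{ab}^4\le\|M\|^2|M|^2$. We use these eigenvectors and place the eigenvalues at the quantiles of the desired distributions.

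Interpolating quantiles linearly in (S11) shows that $\mathbb EN_*/P$ is asymptotically Lipschitz in the spectra, in Wasserstein-1 distance. Equations (5) depend only on the two empirical spectra, which can be replicated exactly at all multiples of $P$. By Claim 1, their value $v$ is therefore a single-valued Lipschitz function of the empirical spectra. It extends continuously to all pairs of distributions on $[L^{-1},L]$. It is positive, since $N_*\ge L^{-1}\sum_\mu\min(y^\mu T_{\mu0},0)^2$. Claim 1 now gives $\alpha_{cor}\to\alpha=1/v(\rho_c,\rho_a)$.

*Step 4: the ordering law.* Mix all four distributions in (8) with the same small amount of the uniform distribution on $[L^{-1},L]$. This preserves the hypotheses, and continuity removes the mixing at the end. The quantiles of $(1-s)\rho+s\rho'$ are now Lipschitz in $s$.

Interpolate these quantiles linearly on a grid of mesh $\delta$ in $s$. In either sector, uniformly over bounded $\omega\ge0$,

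$$\frac1P\sum_jg'_\omega(a_j)\dot a_j=\int g_\omega\,d(\rho'-\rho)+O(\delta)+o(1).$$

Since $D_\rho(\omega)=\omega\int g_\omega\,d\rho$, the integral is nonnegative for the centroids and nonpositive for the axes. This includes $\omega=0$ by continuity. By Steps 1 and 2, the right side of (S11) is at most $P[O(\delta)+o(1)]$. Integrate, then let $P\to\infty$ and $\delta\to0$. This proves (8).

*Step 5: the duality.* The function $g_\omega$ is concave in $a$ and convex in $1/a$. Jensen's inequality gives $g_\omega(\underline a)\le\int g_\omega\,d\rho\le g_\omega(\bar a)$, so (9) follows from (8). The intermediate value theorem gives the effective $r_0$ and $r$.

For (10), compare the two-point spectrum with a point mass at $1-\beta\epsilon^2$ by the argument of Step 4, using spectra in $[1-\epsilon,1+\epsilon]$. Along this path $\Lambda=1+O(\epsilon)$ and $\|H\|=O(\epsilon)$, so $S\to1$ by (S2). Hence $\omega_0/(1+\omega_0)\to\Phi(\kappa)$ uniformly. The two integrals of $g_{\omega_0}$ differ by

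$$\frac{\epsilon^2}{(1+\omega_0)^2}\Big(\beta-\frac{\omega_0}{1+\omega_0}\Big)+o(\epsilon^2).$$

The order of the capacities thus reverses at $\beta=\Phi(\kappa)$. Gardner's capacity is strictly increasing in $r_0$ when $\kappa>0$, which proves (10). ∎

## 3. A Finite-Size Bound for Arbitrary Centroid Correlations

**Claim 3.** *Let the covariance be $C_c\oplus I$, where $C_c$ is any positive definite $P\times P$ matrix with unit diagonal. Suppose each shape contains the origin and lies in the unit ball. Then $\mathbb EN_*$ is at least its value at $C_c=I$.*

*Derivation:* Condition on the shapes and on the axis components of $T$. Define

$$f_\mu(x)=\inf\big\{\tfrac12|V-T_{\mu,>0}|^2:(x,V)\in\mathcal A^\mu\big\}.$$

This function is convex, nonincreasing, and infinite for $x<0$. Choose unit vectors $c_\mu$ with Gram matrix $C_c$. For a standard Gaussian $g$,

$$\tfrac12N_*=\min_u\Big[\tfrac12|u-g|^2+\sum_\mu f_\mu(y^\mu c_\mu\cdot u)\Big].$$

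We replace the $f_\mu$, one at a time, by the constraint $x\ge0$, and bound the decrease in the minimum.

Put $x=y^\mu c_\mu\cdot u$ and $\xi=y^\mu c_\mu\cdot g$. Minimizing over the other components of $u$ leaves

$$\tfrac12(x-\xi)^2+\psi(y^\mu x)+f_\mu(x),$$

where $\psi$ is finite, convex and independent of $(\xi,y^\mu)$. Choose $b\in\partial\psi(0)$. The function $k(x)=\psi(y^\mu x)-\psi(0)-y^\mu bx$ is nondecreasing on $[0,\infty)$.

Put $\varphi(x)=\frac12(x-\xi)^2+y^\mu bx$. With all minima taken over $x\ge0$,

$$\min(\varphi+f_\mu)+\min(\varphi+k)\le\min(\varphi+k+f_\mu)+\min\varphi.$$

To see this, take the two minimizers on the right, and insert the larger in the first term on the left and the smaller in the second. The decrease is therefore at least $e(\xi-y^\mu b)$, where

$$e(t)=\min_x\big[\tfrac12(x-t)^2+f_\mu(x)\big]-\tfrac12\min(t,0)^2.$$

The minimizer $x(t)$ is the first coordinate of the Euclidean projection of $(t,T_{\mu,>0})$ onto $\mathcal A^\mu$. In particular, $x(t)\ge\max(t,0)$. Where $x(t)>t$, the Jacobian of this projection lies between $0$ and $I$ and annihilates a normal vector $(1,s)$ with $|s|\le1$. Hence $x'(t)\le|s|^2/(1+|s|^2)\le\frac12$ there, for almost every $(t,T_{\mu,>0})$. For $t>0$ it follows that

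$$x(-t)\ge\big(x(0)-t/2\big)_+\ge x(t)-t.$$

Thus $\frac d{dt}[e(t)+e(-t)]=t-x(t)+x(-t)\ge0$.

The variable $\xi-y^\mu b$ is symmetric, and its absolute value stochastically dominates $|\xi|$. So the expected decrease is at least $\mathbb Ee(\xi)$, which is its exact value when $C_c=I$.

After all replacements, only the constraints $y^\mu c_\mu\cdot u\ge0$ remain. Every coercive convex $\varphi$ satisfies

$$\min_{x\ge0}\varphi+\min_{x\le0}\varphi=\min\varphi+\varphi(0),$$

a form of Cover's recursion [1]. Averaging over a label is therefore equivalent to dropping its constraint or making it an equality, each with probability $\frac12$. Each equality contributes $\frac12$ to the expected minimum. The total is $P/4$ for every $C_c$, which proves the claim. ∎

Some hypothesis is needed for the centroid bound. Take two segments of half-length $r$ that share a single axis, at $\kappa=0$. The envelope theorem in $1/r$ gives

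$$\mathbb EN_*=2-\frac{\mathbb E\min(|T_{10}|,|T_{20}|)}{\sqrt{2\pi}\,r}+o(1/r).$$

For large $r$, strongly correlating the two centroids therefore raises the capacity.
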